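# On Bayesian Adaptation with Heavy-Tailed Model Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We mix log spline density models with $K=1,2,\ldots$ equal knot intervals, using fixed positive weights $\lambda_K$ and flat priors on a bounded block of coefficients, and determine which weights may be used. The true density is assumed continuous and inside the range allowed by the block. For histograms, the customary exponential tail condition is necessary and sufficient for consistency for all such priors and densities. For splines of order $q\ge2$, the necessary and sufficient condition is that $\sum_K\lambda_K^t<\infty$ for some $t<1$, and polynomial weights give adaptation up to a logarithmic factor. With uniform coefficient priors, all weights give consistency at all such densities except the uniform one, for which we find the exact condition. Rissanen's universal prior violates it whenever $q\ge2$.

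**Key words:** Posterior distribution, consistency, rate of convergence, adaptation, splines, model weights.

**Mathematics Subject Classifications (2020):** 62G07, 62G20, 62F15.

## 1. INTRODUCTION AND RESULTS

Suppose that a density $p_0$ on $[0,1]$, of unknown smoothness, is to be estimated from an i.i.d. sample $X_1,\ldots,X_n$. Ghosal, Lember and van der Vaart (2003) showed that this can be done by mixing flat priors on finitely many log spline models, with dimensions tuned to $n$. For such a list all choices of fixed positive model weights give the same result. In this paper we put every number of knots on the list, so that the prior no longer depends on $n$, and ask which weights can then be used. The answer for histograms is very different from the answer for splines of higher order.

Fix an order $q\ge1$ and a bound $M>0$. Let $S_K$ be the space of splines of order $q$ with simple knots $1/K,\ldots,(K-1)/K$. Its members are polynomials of degree less than $q$ between the knots, and have $q-2$ continuous derivatives if $q\ge2$. Its dimension is $J=K+q-1$, and we write $B_K$ for the vector of its B-splines. Following Stone (1990), set
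$$
p_{K,\theta}=\frac{e^{\theta^TB_K}}{\int_0^1e^{\theta^TB_K}},\qquad
\theta\in\Theta_K=\{\theta\in[-M,M]^J:\theta^T1=0\}.
$$
Let $U_K$ be the uniform distribution on $\Theta_K$. We call a sequence of priors $\bar\Pi_K$ on the sets $\Theta_K$ *flat* if $D^{-J}\le d\bar\Pi_K/dU_K\le D^J$ for some constant $D$. This is the class of coefficient priors used in the paper cited above. Given weights $\lambda_K>0$ with sum one, our prior is
$$
\Pi=\sum_{K=1}^\infty\lambda_K\Pi_K,
$$
where $\Pi_K$ is the law of $p_{K,\theta}$ under $\bar\Pi_K$.

Throughout we assume that $p_0$ is *admissible*: $f=\log p_0$ is continuous and $\|f-\int f\|_\infty<M$. Let $h(p,p')=\|\sqrt p-\sqrt{p'}\|$ be the Hellinger distance. The posterior is *consistent* if $\Pi(h(p,p_0)\ge\delta\mid X_1,\ldots,X_n)\to0$ in probability for every $\delta>0$. It has *rate* $\epsilon_n$ if this holds with $\delta$ replaced by $C\epsilon_n$ for some $C$. The rate to aim for is $\epsilon_n=\sqrt{R_n/n}$, where
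$$
R_n=\min_{1\le K\le n}\Big\{nb_K+K\log\frac{en}K+\log\frac1{\lambda_K}\Big\},\qquad
b_K=\min_{\theta\in\Theta_K}h^2(p_{K,\theta},p_0).
$$
It always tends to zero. If $p_0$ is in the Hölder space $C^\beta[0,1]$ with $0<\beta\le q$, and $\log(1/\lambda_K)=O(K\log K)$, then Lemma 4 below gives
$$
\epsilon_n\lesssim(\log n/n)^{\beta/(2\beta+1)}.\tag{1}
$$

Ghosal, Lember and van der Vaart (2008) treat infinite lists of log spline models, all of dimension below $n$. Rate theorems for priors that charge every dimension, such as those of Shen and Ghosal (2015, condition (A1)) and Rousseau and Szabó (2020, condition H), assume that the weights decrease at least exponentially. The large models can then be discarded on the ground of their prior mass alone. Our first theorem shows that this assumption is exactly right for histograms and far too strong for all other orders. Write $\Lambda(N)=\sum_{K\ge N}\lambda_K$.

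**THEOREM 1.** *The following statements are equivalent.*

*(a) If $q=1$: $\Lambda(N)=O(e^{-cN})$ for some $c>0$. If $q\ge2$: $\sum_K\lambda_K^t<\infty$ for some $t<1$.*

*(b) For all flat priors and all admissible $p_0$ the posterior has rate $\epsilon_n$.*

*(c) For all flat priors and all admissible $p_0$ the posterior is consistent.*

In particular, if $q\ge2$, then the weights $\lambda_K\propto K^{-a}$ give the adaptive rate (1) for every $a>1$.

The difference between the orders has a simple source. A random histogram with very many bins can be rough while its mean is close to $p_0$, and a sample hardly notices the roughness. A log spline density of order two is convex between its knots. If it is rough, it is on average lower in the middle of the knot intervals than at the knots, and the fractional parts of $KX_1,\ldots,KX_n$ reveal this. Lemma 7 shows that some such ripple is unavoidable for every $q\ge2$. An oversized model can therefore be rejected with exponentially small errors, as though it were a single density. Accordingly, for $t=1/2$ condition (a) is the summability condition of Walker (2004), with one term for each entire model.

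If $p_0$ is smooth, heavier tails can be tolerated. The next theorem locates the boundary in a natural scale of weights.

**THEOREM 2.** *Let $0<\beta\le q$ and $0<b<1$. Set*
$$
\begin{aligned}
\lambda_K&\propto e^{-K^b}, & b^*&=1/(4\beta+1), &&\text{if }q=1,\\
\lambda_K&\propto K^{-1}e^{-(\log K)^b}, & b^*&=1/(2\beta+1), &&\text{if }q\ge2.
\end{aligned}
$$
*If $b>b^*$, then the posterior has rate $(\log n/n)^{\beta/(2\beta+1)}$ for all flat priors and all admissible $p_0\in C^\beta[0,1]$. If $b\le b^*$, then it is inconsistent for some flat priors and some admissible $p_0\in C^\beta[0,1]$.*

The priors in the negative parts of Theorems 1 and 2 are constructed from $p_0$. For the obvious choice $\bar\Pi_K=U_K$ there is a complete description, in terms of the total mass of the small weights,
$$
\Psi(u)=\sum_{K:\ \lambda_K<e^{-u}}\lambda_K .
$$

**THEOREM 3.** *Let $\bar\Pi_K=U_K$ for all $K$, and let the positive weights be arbitrary.*

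*(i) At every admissible $p_0$ other than the uniform density, the posterior has rate $\epsilon_n$.*

*(ii) At the uniform density the posterior is consistent if and only if*
$$
u^{(q-1)/2}\,\Psi(u)\to0,\qquad u\to\infty.\tag{2}
$$
*In that case it has rate $C_n/\sqrt n$ for every $C_n\to\infty$. If the left side of (2) tends to infinity, then for some $c,\delta>0$, in probability,*
$$
\Pi\big(K\ge e^{cn},\ h(p,p_0)\ge\delta\mid X_1,\ldots,X_n\big)\to1.
$$

For example, the weights $\lambda_K\propto K^{-1}(\log(K+1))^{-a}$, $a>1$, have $\Psi(u)\asymp u^{1-a}$, and satisfy (2) exactly if $a>(q+1)/2$. The universal prior of Rissanen (1983) has been used for the number of bins of a histogram (Zelaya Mendizábal, Boullé and Rossi, 2023). Its weights are nonincreasing and eventually exceed the preceding ones for every $a>1$, so that $\Psi(u)\gtrsim u^{-1/4}$. Hence for every $q\ge2$ it sends the posterior for uniform data to models with exponentially many knots, although $p_0$ belongs to every model on the list. Among so many values of $K$ there are some whose ripple happens to fit the sample.

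The closest earlier results that we know concern binary regression with step functions. Diaconis and Freedman (1993) found that slowly decreasing weights cause inconsistency at the constant function $1/2$. Coram and Lalley (2006) proved, for random split points, consistency at all other functions without a tail condition. Theorem 3 has the same form, but it also gives rates, and the mechanism behind (2) is different. The imitation of a uniform density by a mixture of rough ones is the idea of the counterexample of Barron, Schervish and Wasserman (1999). The ability of a periodic density of high frequency to track a sample is discussed by Bariletto, Flores and Walker (2025). We do not treat unbounded coefficients, and we do not remove the logarithm from (1).

The auxiliary results are in Section 2, and the theorems are proved in Section 3. Constants $c,C$ and those implied by $\lesssim$ and $\asymp$ do not depend on $K$ or $n$, and may change from line to line. We write $\|\cdot\|$ for the $L_2[0,1]$ and Euclidean norms, $\omega$ for the modulus of continuity of $f$, and $\{h\ge r\}$ for $\{p:h(p,p_0)\ge r\}$. The densities $p_0$ and $p_{K,\theta}$ satisfy $|\log p|\le2M$. For these $h(p,p_0)\asymp\|\log p-f\|$ and $P_0\log(p_0/p)\lesssim h^2(p,p_0)$. Finally, put
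$$
Z_K(A)=\int_A\prod_{i=1}^n\frac p{p_0}(X_i)\,d\Pi_K(p),
$$
and write $Z_K$ if $A$ is the whole model. Then $\mathrm EZ_K(A)=\Pi_K(A)$, and the posterior mass of $A$ is proportional to $\sum_K\lambda_KZ_K(A)$.

## 2. AUXILIARY LEMMAS

The first two lemmas collect standard facts. Let $\vartheta_K=(f(j/J))_{1\le j\le J}$. The B-splines are nonnegative, add up to one and have local supports, so that
$$
\|\vartheta_K^TB_K-f\|_\infty\lesssim\omega(1/K).\tag{3}
$$

**LEMMA 4.** *(i) We have $\|\theta^TB_K\|_\infty\asymp\|\theta\|_\infty$ and $\sqrt J\|\theta^TB_K\|\asymp\|\theta\|$. For $\theta,\theta'\in\Theta_K$ we have $\sqrt J\,h(p_{K,\theta},p_{K,\theta'})\asymp\|\theta-\theta'\|$.*

*(ii) $b_K\to0$, and hence $R_n=o(n)$. If $p_0\in C^\beta[0,1]$ with $\beta\le q$, then $b_K\lesssim K^{-2\beta}$.*

*(iii) Under $U_K$ the first $J-1$ coordinates are distributed as independent uniform variables on $[-M,M]$, conditioned on an event of probability $\asymp J^{-1/2}$. The volume of $\Theta_K$ is $\asymp(2M)^{J-1}$.*

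*(iv) For flat priors there is $\delta>0$ with $\Pi_K(h<\delta)\le e^{-J}$ whenever $J\ge2$.*

*Proof.* For (i) see Ghosal, Ghosh and van der Vaart (2000), or Lemmas 4 and 6 of Ghosal, Lember and van der Vaart (2003).

The average of the coordinates of $\vartheta_K$ tends to $\int f$. By admissibility, any $\theta$ with $\|\theta-\vartheta_K\|_\infty\to0$ eventually lies in $\Theta_K$ after centring. By (i) and (3) this applies to the coefficients of any splines that converge uniformly to $f$. Now (ii) follows from (3) and the approximation bound $O(K^{-\beta})$ of de Boor (1978).

The event in (iii) is that the sum of the $J-1$ variables lies in $[-M,M]$, and the local limit theorem gives its probability. Dropping the last coordinate divides volumes in the hyperplane by $\sqrt J$.

The set in (iv) has Euclidean diameter $\lesssim\delta\sqrt J$, and a ball of radius $r\sqrt J$ in dimension $J-1$ has volume at most $(Cr)^{J-1}$. So its prior mass is at most $(C\delta)^{J-1}$. ∎

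The first part of the next lemma is the martingale bound of Walker (2004). The second is a form of Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000).

**LEMMA 5.** *Let $\Gamma$ be a measure of total mass $\gamma$ on a set $A$ of densities with $|\log p|\le 2M$, and let $Z=\int\prod_i(p/p_0)(X_i)\,d\Gamma(p)$.*

*(i) If $h(\bar p,p_0)\ge d$ for every mixture $\bar p$ of elements of $A$, then $\mathrm E\sqrt Z\le\sqrt\gamma\,e^{-nd^2/2}$.*

*(ii) If $A\subset\{h\le\epsilon\}$, then $Z\ge\gamma\exp(-Cn\epsilon^2-x\sqrt n\,\epsilon)$ with probability at least $1-C/x^2$.*

*Proof.* We can write $Z/\gamma=\prod_i(\bar p_i/p_0)(X_i)$, where the predictive density $\bar p_i$ is a mixture determined by $X_1,\ldots,X_{i-1}$. The square root of the $i$th factor has conditional mean $1-h^2(\bar p_i,p_0)/2$. This gives (i). By Jensen's inequality, $\log(Z/\gamma)$ is bounded below by a sum of i.i.d. variables, with total mean at least $-Cn\epsilon^2$ and variance at most $Cn\epsilon^2$. Chebyshev's inequality gives (ii). ∎

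For a constant $\eta\in(0,1/2)$, to be fixed in the next proof, call model $K$ *small* if $J\le\eta n$ and *large* otherwise. Put
$$
V_n(r)=\sum_{K\text{ small}}\lambda_KZ_K(h\ge r),\qquad Y_n=\sum_{K\text{ large}}\lambda_KZ_K.
$$
The small models require no condition on the weights.

**LEMMA 6.** *For flat priors and sufficiently small $\eta$ the following hold.*

*(i) $V_n(r_n)=O_P(n^{-(q-1)/2}e^{-nr_n^2/4})$ for every sequence $r_n\ge0$.*

*(ii) If $p_0$ is not uniform, then $V_n(0)=O_P(e^{-cR_n})$.*

*(iii) $\sum_K\lambda_KZ_K\ge e^{-CR_n}$ with probability tending to one. If $p_0$ is uniform, then $1/Z_1=O_P(n^{(q-1)/2})$.*

*Proof.* We first show that, for $J\le n$,
$$
\mathrm E\sqrt{Z_K(h\ge r)}\le C^J(J/n)^{(J-1)/4}e^{-nr^2/8}.\tag{4}
$$
Partition $\mathbb R^J$ into cubes of side $\epsilon=\sqrt{J/n}$. By Lemma 4(iii) each has prior mass at most $C^J\epsilon^{J-1}$. For a cube $Q$ that meets $\Theta_K\cap\{h\ge r\}$, let $d_Q\ge r$ be the infimum of $h(p_{K,\theta},p_0)$ over the intersection.

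Within $Q$ the log densities differ by at most $2\epsilon$. Any mixture of them is therefore within Hellinger distance $e^\epsilon-1\le2\epsilon$ of each of them, and a mixture over the intersection has squared distance at least $d_Q^2/2-4\epsilon^2$ from $p_0$. By Lemma 5(i) and the subadditivity of the square root, the left side of (4) is at most
$$
C^J\epsilon^{(J-1)/2}e^{-nr^2/8}\sum_Qe^{-nd_Q^2/8}.
$$
By Lemma 4(i) and a comparison of volumes, at most $(Ci)^J$ cubes have $d_Q<i\epsilon$. The last sum is thus at most $\sum_{i\ge1}(Cie^{-(i-1)^2/8})^J\le C^J$, which proves (4).

If $\eta$ is small, then
$$
\sum_{q\le J\le\eta n}C^J(J/n)^{(J-1)/4}\le C^qn^{-(q-1)/4}\sum_{J\ge q}J^{(q-1)/4}(C\eta^{1/4})^{J-q}\lesssim n^{-(q-1)/4}.
$$
Summing (4) and applying Markov's inequality gives (i).

For (ii) use (4) with $r^2=b_K$. For small $\eta$ this gives, for every small model,
$$
\mathrm E\sqrt{\lambda_KZ_K}\lesssim2^{-J}\sqrt{\lambda_K}\,(J/n)^{(J-1)/8}e^{-nb_K/8}\lesssim2^{-J}e^{-cR_n}.
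$$
In the last step we use that $(J-1)\log(n/J)\gtrsim K\log(en/K)$ if $J\ge2$, and that $b_1>0$ if $J=1$. Now sum over $K$.

For (iii) let $K$ attain $R_n$, let $\theta^*$ attain $b_K$, and put $\epsilon=\sqrt{K/n}$. The set $(1-\epsilon)\theta^*+\epsilon\Theta_K\subset\Theta_K$ has prior mass at least $D^{-J}\epsilon^{J-1}$, and on it $nh^2(p_{K,\theta},p_0)\lesssim nb_K+K\le R_n$. Apply Lemma 5(ii) with $x=\sqrt{R_n}\to\infty$. For uniform $p_0$ apply the same argument with $K=1$, $\theta^*=0$ and fixed large $x$. ∎

The next lemma is the key to the case $q\ge2$. It says that the roughness of log splines cannot be hidden by mixing. Measure roughness by
$$
\rho_K(\theta)=K^{-2}\|(\theta^TB_K)'\|^2 .
$$

**LEMMA 7.** *Let $q\ge2$ and $\delta>0$. There is $c>0$ such that the following holds for all sufficiently large $K$. If $X$ is distributed according to any mixture of densities $p_{K,\theta}$ with $\theta\in\Theta_K$ and $\rho_K(\theta)\ge\delta^2$, then the density of the fractional part of $KX$ has $L_1$-distance at least $c$ from the uniform density.*

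*Proof.* Suppose that the distance tends to zero along a sequence $K\to\infty$ and a sequence of mixing distributions. Draw $\theta$ from the mixing distribution, draw $k$ independently and uniformly from $\{0,\ldots,K-1\}$, and let $T_K$ be the polynomial with
$$
T_K(t)=\log p_{K,\theta}\big((k+t)/K\big),\qquad0\le t<1.
$$
The fractional part of $KX$ has density $\mathrm Ee^{T_K(t)}$, and $\mathrm E\int_0^1T_K'(t)^2dt=\mathrm E\rho_K(\theta)\ge\delta^2$.

The polynomials $T_K$ have degree less than $q$ and are bounded by $2M$ on $[0,1]$, so their coefficients are uniformly bounded. Along a subsequence they converge in law to a random polynomial $T(t)=\sum_{r<q}a_rt^r$ with bounded coefficients, and
$$
\mathrm Ee^{T(t)}=1\quad(0\le t\le1),\qquad \mathrm E\int_0^1T'(t)^2dt\ge\delta^2 .
$$
The function $t\mapsto\mathrm Ee^{T(t)}$ is entire, and hence equals one for all real $t$.

By the second relation there is a largest $r\in\{1,\ldots,q-1\}$ for which $a_r$ is not almost surely zero. The derivative of order $r-1\le q-2$ of a spline is continuous at the knots. Hence the sum over $k$ of $T_K^{(r-1)}(1)-T_K^{(r-1)}(0)$ telescopes, and the expectation of this difference is $O(1/K)$. In the limit,
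$$
r!\,\mathrm Ea_r=\mathrm E\big(T^{(r-1)}(1)-T^{(r-1)}(0)\big)=0 .
$$
Therefore $a_r>0$ with positive probability. On this event $T(t)\to\infty$ as $t\to\infty$. By Fatou's lemma $\mathrm Ee^{T(t)}\to\infty$, a contradiction. ∎

For histograms we use instead a theorem of Diakonikolas, Gouleakis, Peebles and Price (2018). There is a universal constant $A$ with the following property. Let $\pi^0$ be a probability vector on $K$ points, let $\epsilon,\gamma\in(0,1/2)$, and suppose that
$$
n\ge A\epsilon^{-2}\big(\sqrt{K\log(1/\gamma)}+\log(1/\gamma)\big).\tag{5}
$$
Then there is a possibly randomized test of $\pi^0$ against $\{\pi:\|\pi-\pi^0\|_1\ge\epsilon\}$, based on $n$ observations, with all error probabilities at most $\gamma$.

**LEMMA 8.** *For flat priors there is $c>0$ such that the following hold.*

*(i) Let $q\ge2$. For any nonrandom sets $\mathcal L_n$ of at most $e^{cn}$ large models, $\sum_{K\in\mathcal L_n}\lambda_KZ_K=O_P(e^{-cn})$. Moreover, $Y_n=O_P(e^{-cn}+\Psi(cn))$.*

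*(ii) Let $q=1$. If $N_n\ge n$ and $n^2/(N_n\log n)\to\infty$, then $Y_n=O_P(e^{-cn^2/N_n}+\Lambda(N_n))$.*

*Proof.* (i) The derivative of $\theta^TB_K$ is a spline of order $q-1$, whose B-spline coefficients are at least $K|\theta_j-\theta_{j-1}|$ in absolute value (de Boor, 1978). By Lemma 4(i) for order $q-1$,
$$
\rho_K(\theta)\gtrsim J^{-1}\sum_{j=2}^J(\theta_j-\theta_{j-1})^2 .
$$
The map from $\theta$ to its vector of differences multiplies volumes in the hyperplane $\theta^T1=0$ by $\sqrt J$. It follows that $\bar\Pi_K(\rho_K<\delta^2)\le(C\delta)^{J-1}\le e^{-J}$ for a small fixed $\delta$.

Under $p_0$ the density of the fractional part of $KX$ is a Riemann sum of $p_0$, and tends uniformly to one. Applying a map to $X$ does not increase $L_1$-distances. By Lemma 7, all mixtures over $\{\rho_K\ge\delta^2\}$ therefore stay at a fixed positive Hellinger distance from $p_0$ once $K$ is large.

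Use Lemma 5(i) on this set and the prior mass bound on its complement. We obtain $\mathrm E\sqrt{Z_K}\le e^{-cn}$ for all large models and all large $n$. By the Cauchy–Schwarz inequality,
$$
\mathrm E\Big(\sum_{K\in\mathcal L_n}\lambda_KZ_K\Big)^{1/2}\le e^{-cn}\sum_{K\in\mathcal L_n}\sqrt{\lambda_K}\le e^{-cn/2}.
$$
This proves the first assertion. At most $e^{cn}$ models have $\lambda_K\ge e^{-cn}$, and the others contribute at most $\Psi(cn)$ to $\mathrm EY_n$. This proves the second.

(ii) Take $\delta$ from Lemma 4(iv) and put $u=n^2/N_n\le n$. A histogram in $\{h\ge\delta\}$ has $L_1$-distance at least $\delta^2$ from $p_0$. For large $K$ its bin probabilities then have $\ell_1$-distance at least $\delta^2/2$ from those of $p_0$. For small $c$, condition (5) holds with $\gamma=e^{-cu}$ for every $K\le N_n$.

Let $G_n$ be the event that the corresponding tests accept $p_0$ for all large models with $K\le N_n$. The probability of its complement is at most $N_ne^{-cu}\to0$. By Fubini's theorem, $\mathrm EY_n1_{G_n}\le e^{-cu}+e^{-\eta n}+\Lambda(N_n)$. ∎

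We turn to lower bounds for $Y_n$. Let $\zeta\in\mathbb R^J$ have independent coordinates, uniform on $[-\sigma,\sigma]$ with $\sigma\le M$. Alternatively, let $\zeta$ have law $U_K$ and put $\sigma=M$. With $B$ the B-spline with knots $0,1,\ldots,q$ and $\xi$ uniform on $[-\sigma,\sigma]$, define
$$
g_K=e^{\zeta^TB_K},\qquad\mu(x)=\prod_{k\in\mathbb Z}\mathrm Ee^{\xi B(x-k)},\qquad\bar\mu=\int_0^1\mu\ge1 .
$$
The function $\mu$ is bounded and has period one. It is Lipschitz if $q\ge2$.

**LEMMA 9.** *In both cases, for every measurable $v$ bounded by a fixed constant and every $t>0$,*
$$
\mathrm P\Big(\Big|\int_0^1v(x)\big(g_K(x)-\mu(Kx)\big)dx\Big|>t\Big)\le C\sqrt K\,e^{-cKt^2}.
$$

*Proof.* We may assume that $t$ exceeds a large multiple of $1/K$. For independent coordinates, $\mathrm Eg_K(x)=\mu(Kx)$ except within distance $q/K$ of the endpoints. Changing one coordinate changes the integral by $O(1/K)$, so the bounded differences inequality (McDiarmid, 1989) gives the result. Under $U_K$, replace the last coordinate by an independent uniform variable. This changes the integral by $O(1/K)$. By Lemma 4(iii), the new vector has a density bounded by $C\sqrt J$ relative to the independent case. ∎

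**LEMMA 10.** *For every admissible $p_0$ there are flat priors with the following properties.*

*(i) Let $q=1$. Along any subsequence on which $N_n\ge n$ and $n^2/N_n\to\infty$, with probability tending to one,*
$$
Y_n\ge\Lambda(N_n)\exp\big(-Cn^2/N_n-Cn\,\omega^2(1/N_n)\big).
$$

*(ii) Let $q\ge2$ and $L=4M+3$. Along any subsequence on which $\Psi(Ln)\ge e^{-n}$ and $\omega(e^{-n})\le n^{-2}$, with probability tending to one, $Y_n\ge\Psi(Ln)/3$.*

*If $p_0$ is uniform, then (ii) holds for $\bar\Pi_K=U_K$.*

*Proof.* Let $3\sigma=M-\|f-\int f\|_\infty$ and let $\zeta$ have independent coordinates. Let $\Gamma_K$ be the law of $\vartheta_K+\zeta$ after centring, which does not change the corresponding density $p$. For $K$ at least some $K_0$ it is supported on $\Theta_K$, and its Lebesgue density there is at most $\sqrt J(2\sigma)^{1-J}$. Put $\bar\Pi_K=(U_K+\Gamma_K)/2$ for $K\ge K_0$ and $\bar\Pi_K=U_K$ otherwise. These priors are flat. For the last assertion of the lemma we take instead $\zeta\sim U_K$ and $\Gamma_K=U_K$. In all cases $\bar\Pi_K\ge\Gamma_K/2$ for large $K$.

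(i) Let $\bar p_K$ be the histogram with coefficients $\vartheta_K$, let $\pi_k\lesssim1/K$ be its bin probabilities, and let $\nu_k$ be the bin counts of the sample. With $w_k=e^{\zeta_k}/\mathrm Ee^{\zeta_k}$,
$$
\int\prod_ip(X_i)\,d\Gamma_K=\prod_i\bar p_K(X_i)\cdot\mathrm E_\zeta\Big[\prod_kw_k^{\nu_k}\Big(\sum_k\pi_kw_k\Big)^{-n}\Big].
$$
Tilt the law of $\zeta$ by $\prod_kw_k^{\nu_k}$. The normalizing constant is at least one, by Jensen's inequality. The tilt affects at most $n$ of the bounded variables $w_k$, so the tilted mean of $\sum_k\pi_kw_k$ is at most $1+Cn/K$. By Jensen's inequality again, the expectation in the display is at least $e^{-Cn^2/K}$.

Multiply by $\lambda_K$ and sum over $K\ge N_n$. By (3), Lemma 5(ii) applies to the measure with masses $\lambda_K$ at the $\bar p_K$, with $\epsilon^2=C\omega^2(1/N_n)+n/N_n$ and $x=\sqrt n\,\epsilon\to\infty$. This proves (i).

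(ii) Let $\mathcal K_n=\{K\ge e^n:\lambda_K<e^{-Ln}\}$. Its total weight $m_n$ is at least $\Psi(Ln)-e^{n-Ln}=(1-o(1))\Psi(Ln)$. Put
$$
W_n=\frac1{m_n}\sum_{K\in\mathcal K_n}\lambda_K\int\prod_i\frac p{p_0}(X_i)\,d\Gamma_K .
$$
Then $Y_n\ge m_nW_n/2$ and $\mathrm EW_n=1$. It suffices to show that $\limsup\mathrm EW_n^2\le1$, for then $W_n\to1$ in probability.

Draw $(K,p)$ and $(K',p')$ independently from the mixture that defines $W_n$. Then
$$
\mathrm EW_n^2=\mathrm E\Big(\int\frac{pp'}{p_0}\Big)^n,\qquad\int\frac{pp'}{p_0}\le e^{4M}.
$$
For fixed $K$ put $v(x)=p_0(x)\mu(Kx)$ and, in terms of Fourier coefficients,
$$
r(K')=\int_0^1v(x)\big(\mu(K'x)-\bar\mu\big)dx=\sum_{a\ne0}\hat\mu(a)\,\overline{\hat v(aK')}.
$$
As $\mu$ is periodic and Lipschitz, $\sum_a|\hat\mu(a)|<\infty$. Minkowski's inequality and Parseval's identity give $\sum_{K'\ge1}r(K')^2\le C$, uniformly in $K$. Hence at most $Cn^4$ values of $K'$ have $|r(K')|>n^{-2}$. The probability that one of them is drawn is at most $Cn^4e^{-Ln}/m_n\lesssim n^4e^{-(4M+2)n}$.

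Consider any other pair $K,K'\in\mathcal K_n$, and write $g,g'$ for the two independent noise functions. By (3) and the assumption on $\omega$,
$$
\int\frac{pp'}{p_0}=\big(1+O(n^{-2})\big)\frac{P_0(gg')}{P_0g\;P_0g'} .
$$
Apply Lemma 9 with $t=n^{-2}$ to $P_0g$, to $P_0g'$, to $P_0(gg')$ given $g$, and to $\int p_0(x)\mu(K'x)g(x)\,dx$. Note also that $|\int p_0(x)\mu(Kx)dx-\bar\mu|\lesssim\omega(1/K)\le n^{-2}$, and likewise for $K'$. Outside an event of probability at most $\exp(-e^{n/2})$, we find that $P_0g$ and $P_0g'$ equal $\bar\mu+O(n^{-2})$, and that
$$
P_0(gg')=\int_0^1 p_0(x)\mu(Kx)\mu(K'x)\,dx+O(n^{-2})=\bar\mu^2+O(n^{-2}).
$$
Altogether,
$$
\mathrm EW_n^2\le(1+Cn^{-2})^n+e^{4Mn}\big(Cn^4e^{-(4M+2)n}+\exp(-e^{n/2})\big)\to1. \qquad ∎
$$

The last lemma supplies densities that the small models fit poorly.

**LEMMA 11.** *(i) Let $a_j>0$ and $k_j\in\mathbb N$ satisfy $a_j\to0$ and $a_jk_j^q\to\infty$. After passing to any sufficiently sparse subsequence, the density*
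$$
p_0(x)\propto\exp\Big(\sum_ja_j\cos(2\pi k_jx)\Big)
$$
*is admissible, and $b_K\gtrsim a_j^2$ for all large $j$ and all $K\le k_j/q$.*

*(ii) For $0<\beta\le q$ there is an admissible, nonuniform $p_0\in C^\beta[0,1]$ such that $\limsup R_n/n^{1/(2\beta+1)}=\infty$ for all weights.*

*Proof.* Let $\nabla_t^q$ be the $q$th forward difference with step $t\le1/(2qK)$. The set $E$ of $x$ such that $[x,x+qt]$ lies in one knot interval has measure at least $1/2$, and on it $\nabla_t^q$ annihilates $S_K$. Hence
$$
\sqrt{b_K}\gtrsim\inf_{s\in S_K}\|f-s\|\ge2^{-q}\|\nabla_t^qf\|_{L_2(E)}.\tag{6}
$$

For (i) take the subsequence so sparse that
$$
\sum_ja_j<M,\qquad\sum_{i<j}a_ik_i^q=o(a_jk_j^q),\qquad\sum_{i>j}a_i=o(a_j).\tag{7}
$$
For $t=1/(2k_j)$ we then have $\nabla_t^qf(x)=(-2)^qa_j\cos(2\pi k_jx)+o(a_j)$ uniformly in $x$. Now apply (6).

For (ii) with $\beta=q$ take $p_0(x)\propto\exp(Mx^q/2)$. Then (6) gives $b_K\gtrsim K^{-2q}$, whence $R_n\gtrsim n^{1/(2q+1)}(\log n)^{2q/(2q+1)}$.

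For $\beta<q$ use (i) with $a_j=k_j^{-\beta}/\log\log k_j$. We take $\sum_j1/\log\log k_j<\infty$, so that $p_0\in C^\beta[0,1]$. Let $n=\lceil k_j^{2\beta+1}\log k_j\rceil$. Distinguishing the cases $K\le k_j/q$ and $K>k_j/q$ gives
$$
R_n\gtrsim\min(na_j^2,\ k_j\log k_j)\gtrsim\frac{k_j\log k_j}{(\log\log k_j)^2}.
$$
This is of larger order than $n^{1/(2\beta+1)}\sim k_j(\log k_j)^{1/(2\beta+1)}$. ∎

## 3. PROOFS OF MAIN RESULTS

We use two criteria, valid for all flat priors.

**(A)** *If $Y_n=O_P(e^{-u_n})$ with $u_n/R_n\to\infty$, then the posterior has rate $\epsilon_n$.*

Indeed, the posterior mass of $\{h\ge C\epsilon_n\}$ is at most $(V_n(C\epsilon_n)+Y_n)/\sum_K\lambda_KZ_K$. For large $C$ this tends to zero by Lemma 6(i) and (iii).

**(B)** *Suppose that $p_0$ is not uniform and that, along a subsequence, $Y_n\ge e^{-u_n}$ with probability tending to one, where $u_n=o(R_n)$. Then the posterior is inconsistent.*

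To see this take $\delta$ from Lemma 4(iv), so that
$$
\sum_{K\text{ large}}\lambda_KZ_K(h<\delta)=O_P(e^{-\eta n}).\tag{8}
$$
The posterior mass of $\{h<\delta\}$ is at most $(V_n(0)+O_P(e^{-\eta n}))/Y_n$. It tends to zero along the subsequence, by Lemma 6(ii) and because $R_n=o(n)$.

*Proof of Theorem 1.* Assume (a). If $q=1$, then $\mathrm EY_n\lesssim e^{-cn}$. If $q\ge2$, then $\Psi(u)\le e^{-(1-t)u}\sum_K\lambda_K^t$, and Lemma 8(i) gives $Y_n=O_P(e^{-cn})$. Since $R_n=o(n)$, criterion (A) gives (b). Since $\epsilon_n\to0$, (b) implies (c).

It remains to show that (c) fails if (a) fails. For a density as in Lemma 11(i) we have, for every $j$,
$$
\omega(t)\le2\pi t\sum_{i\le j}a_ik_i+2\sum_{i>j}a_i.\tag{9}
$$

First let $q\ge2$. The function $\Psi$ is the tail function of $\log(1/\lambda_K)$ when $K$ is drawn from the weights, and (a) says that this variable has an exponential moment. If (a) fails, then there are integers $n_j\to\infty$ with
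$$
\tau_j=n_j^{-1}\log\big(1/\Psi(Ln_j)\big)\to0 .
$$
Also $n_j\tau_j\to\infty$, because $\Psi(u)\to0$. Apply Lemma 11(i) with $a_j=\tau_j^{1/8}$ and $k_j=qn_j$, taking the subsequence so sparse that also $\sum_{i>j}a_i\le n_j^{-3}$. Then $R_{n_j}\gtrsim n_ja_j^2$, and $\omega(e^{-n_j})\le n_j^{-2}$ eventually, by (9). For the priors of Lemma 10 we get $Y_{n_j}\ge e^{-n_j\tau_j}/3$ with probability tending to one. As $\tau_j=o(a_j^2)$, criterion (B) applies.

Next let $q=1$. If (a) fails, then there are $N_j\to\infty$ with $\tau_j=N_j^{-1}\log(1/\Lambda(N_j))\to0$, and again $N_j\tau_j\to\infty$. Put $n_j=\lceil\sqrt{\tau_j}N_j\rceil$. Then $n_j=o(N_j)$ and
$$
n_j^2/N_j\sim\log(1/\Lambda(N_j))\sim n_j\sqrt{\tau_j}\to\infty .
$$
Apply Lemma 11(i) with $a_j=\tau_j^{1/8}$ and $k_j=n_j$. Then $R_{n_j}\gtrsim n_ja_j^2$, and $\omega(1/N_j)=o(a_j)$ by (7) and (9). Lemma 10(i) gives $\log Y_{n_j}\ge-o(n_ja_j^2)$ with probability tending to one, and (B) applies. ∎

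*Proof of Theorem 2.* If $q\ge2$, comparison with an integral shows that $\log(1/\Psi(u))\sim u^b$. In this case put $u_n=n^b$.

If $q=1$, then $\log(1/\Lambda(N))\sim N^b$. In this case put $N_n=\lceil n^{2/(1+b)}\rceil$ and $u_n=n^{2b/(1+b)}$, so that $n^2/N_n\sim N_n^b\sim u_n$.

In both cases Lemma 8 gives $Y_n=O_P(e^{-cu_n})$, and the exponent of $n$ in $u_n$ exceeds $1/(2\beta+1)$ exactly if $b>b^*$. If $b>b^*$ and $p_0\in C^\beta[0,1]$, then (1) shows that $u_n/R_n\to\infty$, and (A) gives the rate.

If $b\le b^*$, then $u_n\le n^{1/(2\beta+1)}$. Take $p_0$ from Lemma 11(ii) and the priors from Lemma 10. For $q\ge2$ the conditions of Lemma 10(ii) hold for all large $n$. For $q=1$ we have
$$
n\omega^2(1/N_n)\lesssim n^{1-2\beta}\le n^{1/(2\beta+1)}.
$$
In both cases $\log Y_n\ge-Cn^{1/(2\beta+1)}$ with probability tending to one. Along a subsequence this bound is $-o(R_n)$, and (B) applies. ∎

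*Proof of Theorem 3.* (i) Choose $x_0$ with $d=|P_0[0,x_0]-x_0|>0$, and let
$$
A=\{p:|P[0,x_0]-x_0|\le d/2\}.
$$
Under $U_K$ we have $P[0,x_0]=\int_0^{x_0}g_K/\int_0^1g_K$. Since $\int_0^x\mu(Ky)\,dy=x\bar\mu+O(1/K)$, Lemma 9 gives $\Pi_K(A^c)\le e^{-cK}$ for large $K$. Hence $A^c$ contributes $O_P(e^{-cn})$ to $Y_n$.

All mixtures over $A$ belong to $A$, and so stay at a fixed positive Hellinger distance from $p_0$. Apply Lemma 5(i) once, to the restriction of $\sum_{K\text{ large}}\lambda_K\Pi_K$ to $A$. It shows that $A$ also contributes $O_P(e^{-cn})$. Now (A) applies.

(ii) Let $p_0$ be uniform and put $\kappa=(q-1)/2$. Suppose that (2) holds. Then $Y_n=o_P(n^{-\kappa})$. For $q\ge2$ this follows from Lemma 8(i), and for $q=1$ from $\mathrm EY_n\to0$. By Lemma 6(i), also $V_n(C_n/\sqrt n)=o_P(n^{-\kappa})$. Since $1/(\lambda_1Z_1)=O_P(n^\kappa)$ by Lemma 6(iii), the posterior mass of $\{h\ge C_n/\sqrt n\}$ tends to zero.

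Suppose that (2) fails. Then $q\ge2$, because $\Psi(u)\to0$. As $\Psi$ is nonincreasing, $\Psi(Ln)\ge cn^{-\kappa}$ along a subsequence. By the last assertion of Lemma 10, along this subsequence $Y_n\ge cn^{-\kappa}/3$ with probability tending to one. On the other hand, Lemma 6(i) and (8) give
$$
\sum_K\lambda_KZ_K(h<\delta)\le V_n(0)+O_P(e^{-\eta n})=O_P(n^{-\kappa}).
$$
Thus the posterior odds of $\{h<\delta\}$ are bounded in probability along the subsequence, and the posterior is not consistent.

Finally, suppose that $u^\kappa\Psi(u)\to\infty$. Then Lemma 10 gives $n^\kappa Y_n\to\infty$ in probability. The small models, the set $\{h<\delta\}$, and the large models with $K<e^{cn}$ together contribute $O_P(n^{-\kappa})$ to $\sum_K\lambda_KZ_K$, by Lemma 6(i), (8) and Lemma 8(i). Their posterior mass therefore tends to zero. ∎
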